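\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{mathpazo}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Cp}{\overline{\mathbb{C}}_+}
\newcommand{\Cbw}{\mathscr{C}_{\mathrm{bw}}}
\newcommand{\wbw}{\omega_{\mathrm{bw}}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\real}{Re}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{Sharp Limits for Random Mistuning in the Decentralised Control of Platoons and Undirected Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies networks in which every agent draws its control law independently from one probability distribution. The agents are integrators of order $m\geq2$, and the control laws are linear and bandwidth constrained. The cost of a law $c$ is its compliance $\norm{1/c}_\infty$, which governs the response to load disturbances. For predecessor following, we show that the amplification of a disturbance at the head of the platoon can be made almost surely bounded in the platoon length, by a distribution whose compliance has a finite $\theta$th moment, if and only if $\theta<1/m$. For the bidirectional architecture we ask for stability and a sensitivity peak of at most $M>1$, with high probability, on each connected undirected network with one leader, $n$ followers and arbitrary link weights of at least one. The least compliance with which identical control laws achieve this is $n^{\gamma+o(1)}$, where $\gamma=m\pi/(\pi-\arcsin(1/M))-2$. A distribution that depends on $n$, but not on the network, reduces this to $(\ln n)^{\gamma+o(1)}$ in any given moment of order $\theta<1/(\gamma+1)$. We prove that this is optimal, and find the exact exponent of $n$ for every other $\theta$. In particular, the exponent of the mean compliance cannot be reduced.
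\end{abstract}

\section*{Notation}

The closed right half-plane is $\Cp$, and $\norm{\cdot}$ is the Euclidean or spectral norm. For a transfer function or matrix $G$ we put $\norm{G}_\infty=\sup_{\real s>0}\norm{G(s)}$. Non-integer powers take their principal values. We write $a\lesssim b$ if $a\leq Kb$ for a constant $K$ that depends only on the fixed parameters of the statement being proved, and never on the network or its size. The $\mathrm{Beta}(a,b)$ distribution has density proportional to $x^{a-1}(1-x)^{b-1}$ on $(0,1)$.

\section{Introduction}

Giving every agent the same control law is the simplest way to build a large network, and it is known to scale badly. In a platoon with constant spacing and two integrators per vehicle, predecessor following amplifies disturbances exponentially \cite{SPH04}. Symmetric bidirectional coupling has its own sensitivity limitations \cite{PY18}, and with three or more integrators it becomes unstable once the platoon is long enough \cite{BH05}. For high-order consensus with fixed gains, the same loss of stability occurs in every growing family of undirected leader--follower networks with bounded degrees and weights \cite{TBS23}. It can be avoided by passing information over several hops \cite{HT25}, but this changes the architecture.

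Heterogeneity offers another route, although mild heterogeneity is not enough \cite{MB10,HB10}. The successful designs make the control law a function of the vehicle's position, through growing gains \cite{KD04} or a profile of front--back asymmetry \cite{BMH09}. Pates \cite{Pat24} showed that geometrically separated time scales keep the head-to-tail amplification of predecessor following arbitrarily close to one, for any number of integrators and under a bandwidth constraint. He also showed that retuning the last vehicle makes a bidirectional platoon with one or two integrators length invariant. These designs are tied to the string, and in the first the response to load disturbances deteriorates geometrically along it. Pates suggested studying simple control laws with parameters drawn at random from a designed distribution \cite[Remark 2]{Pat24}. Every agent would then run the same program, with no knowledge of its position or of the network. Random heterogeneity is known to promote synchronisation and stability in other network models \cite{ZOKM21,MZM26}. Here we determine how far it overcomes the limitations above, and at what cost in load disturbance rejection.

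Our first result concerns predecessor following with agents $s^{-m}$, $m\geq2$. A single distribution of static gains (PD laws if $m=2$) almost surely keeps the head-to-tail amplification bounded over all platoon lengths. The distribution has to be heavy tailed. Under a bandwidth constraint the compliance $\norm{1/c}_\infty$ can have a finite moment of any given order below $1/m$, but a finite moment of order $1/m$ forces exponential amplification.

Our main result concerns the bidirectional architecture, on connected undirected leader--follower networks with unknown link weights of at least one. Under a bandwidth constraint and a bound on the sensitivity peak, the best random design for $n$ followers gives a typical agent the same compliance, to leading order in the exponent, as the best homogeneous design for $\ln n$ followers. We find this exponent, and the exponent of $n$ for all higher moments, explicitly in terms of $m$ and the sensitivity peak. For standard static consensus laws with $m\geq3$, the same argument shows that randomising the gains increases exponentially the size up to which stability can be guaranteed, now with high probability.

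The constructions make the population imitate the constant phase loop of Bode \cite{Bod45}. That a broad distribution of time constants produces fractional order dynamics is classical \cite{DC51,Gra80}. That a tightly connected network responds like the harmonic mean of its agents was shown in \cite{MPM25}. What is needed here is an averaging estimate that is uniform in frequency and holds when the algebraic connectivity tends to zero. The lower bound for networks extends the conformal mapping approach to gain margins \cite{Tan80} to heterogeneous loops, using the subharmonicity of the spectral radius \cite{Ves68}.

Section~\ref{sec:prob} describes the models. Section~\ref{sec:pf} treats predecessor following (Theorem~\ref{thm:pf}), and Section~\ref{sec:bi} the bidirectional architecture (Theorems~\ref{thm:main} and~\ref{thm:static}).

\section{Problem formulation}\label{sec:prob}

There is a leader, labelled $0$, and there are $n$ followers with dynamics
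\[
y_k=p\,(u_k+w_k),\qquad p=s^{-m},\qquad m\geq2,
\]
where $w_k$ is a load disturbance. A \emph{network} is a connected undirected graph on $\{0,\ldots,n\}$ in which each link $e$ has a weight $t_e\geq1$. No bound is placed on the degrees or the weights. Orient the links arbitrarily, and define the matrix $X$ by $(Xy)_e=\sqrt{t_e}\,(y_k-y_l)$ for the link $e$ from $l$ to $k$, with $y_0=0$. The grounded Laplacian $L=X^\top X$ is positive definite. A \emph{platoon} is the path $0,1,\ldots,n$. For unit weights we write $X_n$ for its matrix, so that $(X_ny)_k=y_k-y_{k-1}$.

The spacing errors are $\Delta y=Xy+d$, where the disturbance $d$ includes the motion of the leader. With $C=\diag(c_1,\ldots,c_n)$, we consider the two architectures of \cite{Pat24}, the second now on any network.
\begin{enumerate}
\item \emph{Predecessor following}: $X=X_n$ and $u=-C\Delta y$.
\item \emph{Bidirectional}: $u=-CX^\top\Delta y$.
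\end{enumerate}
The closed loop is \emph{stable} if its characteristic polynomial has no roots in $\Cp$. In the bidirectional case this polynomial is $\det(s^mI+CL)$ multiplied by the denominators of the $c_k$.

Fix $\wbw>0$. The control laws are taken from the set $\Cbw$ of nonzero real-rational $c$ such that $pc$ is strictly proper and
\begin{equation}\label{eq:bw}
\abs{(pc)(s)}\leq\tfrac12\quad\text{for all $s\in\Cp$ with $\abs{s}\geq\wbw$.}
\end{equation}
Polynomials of degree $m-1$ are allowed, and describe static feedback from relative states. Condition \eqref{eq:bw} implies the constraint used in \cite{Pat24}, that $\abs{pc/(1+pc)}\leq1$ at frequencies above $\wbw$. Replacing $c(s)$ by $\lambda^{-m}c(\lambda s)$ rescales time, so the value of $\wbw$ affects only constants in what follows.

We measure the cost of a control law by its \emph{compliance}
\[
\Gamma(c)=\norm{1/c}_\infty.
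\]
The reason is that a load $w_k$ moves the agents exactly as an error $-w_k/c_k$ at the input of the $k$th controller would. For a PD law with positive gains, $\Gamma$ is the reciprocal of the proportional gain. It is infinite for laws that are strictly proper or have a zero in $\Cp$ (see Remarks~\ref{rem:other} and~\ref{rem:scope}).

It will be convenient to work with the inverse loop gains
\[
z_k=\frac{s^m}{c_k},\qquad Z=\diag(z_1,\ldots,z_n),
\]
which satisfy $\abs{z_k(s)}\leq\Gamma(c_k)\abs{s}^m$ on $\Cp$. When all the compliances are finite, the bidirectional loop is stable if and only if $Z(s)+L$ is invertible on $\Cp$. Its sensitivity function, from $d$ to $\Delta y$, is
\begin{equation}\label{eq:S}
S=(I+pXCX^\top)^{-1}=I-X(Z+L)^{-1}X^\top.
\end{equation}
The transfer function from $w_k$ to $\Delta y$ is the $k$th column of $(I-S)XL^{-1}$ divided by $c_k$. With $R_k=(L^{-1})_{kk}$, its static gain is $\sqrt{R_k}/\abs{c_k(0)}$ and its H-infinity norm is at most $(1+\norm{S}_\infty)\sqrt{R_k}\,\Gamma(c_k)$. Since $R_k$ is fixed by the network, $\norm{S}_\infty$ and the compliances are the quantities left to the designer.

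\section{Results}

\subsection{Predecessor following}\label{sec:pf}

This architecture is stable when each $c_k$ stabilises $p$, and the transfer function from $-d_1$ to $y_n$ is
\[
G_n=\prod_{k=1}^nT_k,\qquad T_k=\frac{pc_k}{1+pc_k}=\frac{1}{1+z_k}.
\]
Because $m\geq2$, every stabilising law obeys the complementary sensitivity integral \cite{Mid91,SPH04}
\begin{equation}\label{eq:mid}
\int_0^\infty\ln\abs{T_k(j\omega)}\frac{\dd\omega}{\omega^2}\geq0.
\end{equation}
If the laws are independent and identically distributed, the growth rate of $\abs{G_n(j\omega)}$ is $\E\ln\abs{T_1(j\omega)}$. Taking expectations in \eqref{eq:mid} then seems to rule out any benefit from randomisation. That step needs an integrability condition, and the following theorem shows that the condition marks a true threshold.

\begin{theorem}\label{thm:pf}
Let $m\geq2$, and let $c_1,c_2,\ldots$ be drawn independently from a distribution $\mu$ on the laws in $\Cbw$ that stabilise $s^{-m}$.
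\begin{enumerate}[(i)]
\item For any $0<\theta<1/m$ and $\varepsilon>0$ there is a $\mu$, supported on laws of the form $(s+\kappa)^{m-1}/\tau$, such that $\E\,\Gamma(c_1)^\theta<\infty$,
\[
\Prob\Big(\sup_n\norm{G_n}_\infty<\infty\Big)=1\quad\text{and}\quad\Prob\Big(\sup_n\norm{G_n}_\infty\leq1+\varepsilon\Big)\geq1-\varepsilon.
\]
\item If $\E\,\Gamma(c_1)^{1/m}<\infty$, then there is a $\lambda>0$ such that, almost surely, $\norm{G_n}_\infty\geq e^{\lambda n}$ for all sufficiently large $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textit{Part I: Constructing the distribution.} Choose $a>0$ and $b>1$ with $\theta(mb+(m-1)a)<1$, and let $0<\delta\leq1/(10(m-1))$. With $U$ uniform on $(0,1)$ and $\tau_0=3/\wbw$, put
\[
\tau=\tau_0U^{-b},\qquad\eta=\delta U^a,\qquad\kappa=\eta/\tau,\qquad c=(s+\kappa)^{m-1}/\tau.
\]
Then $\Gamma(c)=\tau^m/\eta^{m-1}$ has a finite $\theta$th moment. On $\Cp$ we have $\abs{s+\kappa}\geq\max\{\abs{s},\kappa\}$, so $z=\tau s\,(s/(s+\kappa))^{m-1}$ satisfies
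\[
\abs{z-\tau s}\leq(m-1)\eta\leq\tfrac1{10}\quad\text{and}\quad\abs{z}\leq\tau^2\abs{s}^2/\eta.
\]
The first inequality shows that $c$ is stabilising and meets \eqref{eq:bw}. Since $\sqrt2-\frac1{10}>e^{1/4}$, it also shows that $T=1/(1+z)$ obeys
\begin{equation}\label{eq:att}
\ln\abs{T(j\omega)}\leq-\tfrac14\quad\text{if $\tau\omega\geq1$.}
\end{equation}
The two inequalities together give $\abs{1+z(j\omega)}\geq1-\min\{(m-1)\eta,\tau^2\omega^2/\eta\}$. A minimum is at most a weighted geometric mean, so for all $\omega>0$ and $0<r<1$,
\begin{equation}\label{eq:amp}
\ln\abs{T(j\omega)}\leq2(m-1)\,\eta^r(\tau\omega)^{1-r}.
\end{equation}
Fix $r$ small enough that $q=b(1-r)-ar>1$.

Parametrise the frequency by $\tau_0\omega=v^b$, so that $\tau\omega=(v/U)^b$. Then \eqref{eq:att} applies when $U\leq v$, and the right-hand side of \eqref{eq:amp} equals $2(m-1)\delta^rv^{ar}(v/U)^q$. If $v\geq1$, every vehicle attenuates. For $i=0,1,\ldots$ let $\varepsilon_i=2(m-1)\delta^r2^{-iar}$. At every frequency in the band $2^{-i-1}<v\leq2^{-i}$ we have $\ln\abs{T(j\omega)}\leq\xi_i(U)$, where
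\[
\xi_i(U)=\begin{cases}-\frac14&\text{if $U\leq2^{-i-1}$,}\\ \varepsilon_i\min\{1,(2^{-i}/U)^q\}&\text{otherwise.}\end{cases}
\]
Let $\chi=(q-1)/(8q)$, and take $\delta$ so small that $\exp(-\chi/(4\varepsilon_0))\leq\frac12$. Using $e^x\leq1+2x$ on $[0,1]$ and $\E\min\{1,(2^{-i}/U)^q\}\leq2^{-i}q/(q-1)$ gives
\[
\E\exp\big(\chi\xi_i(U)/\varepsilon_i\big)\leq1-2^{-i-2}+2\chi\,2^{-i}\frac{q}{q-1}=1.
\]
Hence $\exp\big(\chi\sum_{k\leq n}\xi_i(U_k)/\varepsilon_i\big)$ is a nonnegative supermartingale in $n$ that starts at $1$. Applying the maximal inequality in each band gives, for $x>0$,
\[
\Prob\Big(\sup_n\ln\norm{G_n}_\infty>x\Big)\leq\sum_{i=0}^\infty\exp\Big(-\frac{\chi x\,2^{iar}}{2(m-1)\delta^r}\Big).
\]
The sum tends to zero as $x\to\infty$, and also as $\delta\to0$ with $x=\ln(1+\varepsilon)$. This proves (i).

\textit{Part II: Necessity of the heavy tail.} Above $\wbw$ we have $\abs{T_1}\leq1$, and $T_1$ vanishes at infinity. Therefore \eqref{eq:mid} gives
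\[
\int_0^{\wbw}\ln\abs{T_1(j\omega)}\frac{\dd\omega}{\omega^2}>0
\]
for every realisation of $c_1$. The negative part of $\ln\abs{T_1(j\omega)}$ is at most $\ln(1+\Gamma(c_1)\omega^m)$, and
\[
\E\int_0^\infty\ln(1+\Gamma(c_1)\omega^m)\frac{\dd\omega}{\omega^2}=\E\,\Gamma(c_1)^{1/m}\int_0^\infty\ln(1+x^m)\frac{\dd x}{x^2}<\infty.
\]
Tonelli's theorem now allows the expectation and the integral to be exchanged. So there is an $\omega_0$ with $\E\ln\abs{T_1(j\omega_0)}\in(0,\infty]$, and the strong law of large numbers gives (ii).
\end{proof}

\begin{remark}
The family $c=1+ks$ proposed in \cite[Remark 2]{Pat24} for $m=2$ has $\Gamma=1$, and $\abs{T(j\omega)}>1$ on $0<\omega<\sqrt2$ for every $k>0$. No distribution of $k$ can therefore succeed, and the proportional gain has to be randomised too. For PD laws in $\Cbw$, Theorem~\ref{thm:pf} requires its inverse square root to have infinite mean.
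\end{remark}

\begin{remark}\label{rem:other}
Theorem~\ref{thm:pf} also holds with $\Gamma$ replaced by $\Gamma'=\norm{p/(1+pc)}_\infty$, which is finite for every stabilising law. In Part I, $\Gamma'\leq\frac{10}{9}\Gamma$. In Part II, $\ln(1+\Gamma'\omega^m)$ bounds the positive part of $\ln\abs{T_1}$, and \eqref{eq:mid} then bounds the integral of the negative part.
\end{remark}

\begin{remark}
Statement (i) applies equally to a disturbance $d_k$ at any given vehicle. It cannot hold uniformly in $k$. For any $\mu$ there is a frequency at which $\abs{T_1}$ exceeds some constant larger than one with positive probability, and arbitrarily long runs of such vehicles occur.
\end{remark}

\subsection{The bidirectional architecture}\label{sec:bi}

We now ask for more, namely a bound on the entire matrix $S$ in a network that is not known to the designer. Fix $M>1$. We say that $c_1,\ldots,c_n$ \emph{meet the specification} on a network if the bidirectional loop is stable and $\norm{S}_\infty\leq M$. A distribution on $\Cbw$ is \emph{$n$-admissible} if, for each network with $n$ followers, independent draws meet the specification with probability at least $\frac12$. The least achievable compliance, measured in the $\theta$th moment, is
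\[
J_n(\theta)=\inf_{\text{$n$-admissible distributions}}\big(\E\,\Gamma(c)^\theta\big)^{1/\theta}.
\]
Let $J_n^{\mathrm{hom}}$ be the same infimum taken over point masses, that is, over homogeneous designs.

\begin{theorem}\label{thm:main}
Let $m\geq2$, $M>1$ and
\[
\gamma=\frac{m\pi}{\pi-\arcsin(1/M)}-2.
\]
Then as $n\to\infty$, $J_n^{\mathrm{hom}}=n^{\gamma+o(1)}$ and
\[
J_n(\theta)=\begin{cases}
(\ln n)^{\gamma+o(1)}&\text{if $0<\theta<\frac1{\gamma+1}$,}\\[2pt]
n^{\gamma+1-1/\theta+o(1)}&\text{if $\frac1{\gamma+1}\leq\theta\leq1$,}\\[2pt]
n^{\gamma+o(1)}&\text{if $\theta\geq1$.}
\end{cases}
\]
The same holds if admissibility requires probability $1-1/n$ instead of $\frac12$.
\end{theorem}

For example, $m=3$ and $M=2$ give $\gamma=8/5$. Identical laws then need compliance about $n^{8/5}$ at every agent, whereas a typical random law needs about $(\ln n)^{8/5}$. The laws used to attain the exact exponents may have high order. The next theorem shows that logarithmic dependence on $n$ is already available with static gains, and that the dependence disappears if the agents can be numbered.

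\begin{theorem}\label{thm:static}
Let $m\geq2$, $0<\alpha<1$ and $M>1/\cos(\alpha\pi/2)$. There is a $\delta>0$ such that the laws
\[
c_k=(s+\kappa_0\beta_k)^{m-1}
\]
have the following properties.
\begin{enumerate}[(i)]
\item If the $\beta_k$ are independent $\mathrm{Beta}(\alpha,m-1-\alpha)$ variables, $n\geq2$ and $0<\kappa_0\leq\delta/(\ln n)^2$, then on each network with $n$ followers the specification is met with probability at least $1-1/n$.
\item There is a fixed sequence $\beta_1,\beta_2,\ldots$, whose empirical distribution converges to this Beta distribution, such that for $0<\kappa_0\leq\delta$ the specification is met on every network of every size, once its followers are numbered as in Lemma~\ref{lem:tour} below.
\end{enumerate}
\end{theorem}

For comparison, suppose that $m\geq3$ and that every agent uses $(s+\kappa_0)^{m-1}$. The second Hurwitz inequality for $s^m+\lambda(s+\kappa_0)^{m-1}$ reads $\lambda>(m-2)\kappa_0/2$, and $X_n^\top X_n$ has an eigenvalue below $3/n^2$. The platoon is thus unstable for $n\geq\sqrt{6/\kappa_0}$. With random gains the guarantee extends to $n\leq\exp\sqrt{\delta/\kappa_0}$.

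The proofs use four lemmas. The first compares any network with a platoon. Its ordering of the vertices goes back to Sekanina \cite{Sek60}.

\begin{lemma}\label{lem:tour}
The followers in any network can be numbered so that, for all $x\in\mathbb{C}^n$,
\begin{equation}\label{eq:tour}
\norm{X_nx}^2\leq6\,x^*Lx.
\end{equation}
For a platoon the natural numbering has this property.
\end{lemma}

\begin{proof}
Walk depth first around a spanning tree rooted at the leader, so that each of its links is crossed twice. Record the vertices of even depth at their first visit and those of odd depth at their last visit, and number them in the order recorded. Each step from odd to even depth makes a record, at its end if it moves away from the root and at its start otherwise. Consecutive records are therefore at most three steps apart. The Cauchy--Schwarz inequality and $t_e\geq1$ give \eqref{eq:tour}. The last statement follows directly from $t_e\geq1$.
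\end{proof}

The second lemma isolates the only property of randomness that the constructions need. Let $0<\varepsilon\leq\frac12$ and $\ell\geq1$. Call $U_1,\ldots,U_n\in(0,1]$ \emph{$(\varepsilon,\ell)$-regular} if, for every set $\mathcal{I}$ of consecutive indices and every $v\in[0,1]$,
\begin{equation}\label{eq:reg}
\big|\#\{k\in\mathcal{I}:U_k\leq v\}-v\abs{\mathcal{I}}\big|\leq\varepsilon v\abs{\mathcal{I}}+\ell.
\end{equation}
Every sequence is $(\varepsilon,n)$-regular. Replacing each $U_k$ by $\max\{U_k,1/n\}$ preserves regularity, since the count is unchanged for $v\geq1/n$, and is zero for $v<1/n$, where $v\abs{\mathcal{I}}<1$.

\begin{lemma}\label{lem:reg}
For $n\geq2$, independent uniform variables are $(\varepsilon,2+20\varepsilon^{-1}\ln n)$-regular with probability at least $1-1/n$. The van der Corput sequence, in which $U_k=\sum_ib_i2^{-i-1}$ when $k=\sum_ib_i2^i$ in binary, is $(\varepsilon,3/\varepsilon)$-regular for every $n$.
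\end{lemma}

\begin{proof}
By Bernstein's inequality, \eqref{eq:reg} fails for a given $\mathcal{I}$ and $v$ with probability at most $2e^{-\varepsilon\ell/4}$. Take $\ell=20\varepsilon^{-1}\ln n$, and sum over the at most $n^3$ choices of $\mathcal{I}$ and $v\in\{1/n,2/n,\ldots,1\}$. By monotonicity, the remaining values of $v$ cost at most $2$ more.

For the van der Corput sequence, the indices for which $U_k$ lies in a given interval $[l2^{-i},(l+1)2^{-i})\subset[0,1)$ form a residue class modulo $2^i$. Their number in $\mathcal{I}$ is within $1$ of $2^{-i}\abs{\mathcal{I}}$. Given $v>0$, choose $i$ with $\varepsilon v/2<2^{-i}\leq\varepsilon v$, and approximate $[0,v]$ from inside and outside by at most $2/\varepsilon+1$ such intervals.
\end{proof}

The third lemma is the heart of the construction. It shows that a regular population behaves like a homogeneous one with inverse loop gain $\zeta$. The phase of $\zeta$ can be kept away from $\pm\pi$ at all frequencies, even though the phase of every individual $z_k(j\omega)$ tends to $m\pi/2$ as $\omega\downarrow0$.

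\begin{lemma}\label{lem:avg}
Let $0<\alpha<r$, $1\leq\nu<2$ and $M>1/\sin(\nu\pi/2)$, and let $F$ be the distribution function of $\mathrm{Beta}(\alpha,r-\alpha)$. There is an $\varepsilon\in(0,\frac12]$, depending only on $r$, $\nu$ and $M$, with the following property. Take a network satisfying \eqref{eq:tour}, an $(\varepsilon,\ell)$-regular sequence and $\kappa_0>0$, and put $\kappa_k=\kappa_0F^{-1}(U_k)$. Let $s\in\Cp$ and $\psi\in\mathbb{C}$ be nonzero, and let
\[
z_k=\psi\Big(\frac{s}{s+\kappa_k}\Big)^r(1+\delta_k)\quad\text{with $\abs{\delta_k}\leq\varepsilon$},\qquad\zeta=\psi\Big(\frac{s}{s+\kappa_0}\Big)^\alpha.
\]
Suppose that
\begin{enumerate}[a)]
\item $\abs{\arg\zeta}\leq\nu\pi/2$;
\item if $\abs{s}\leq\kappa_0/\varepsilon$, then $\abs{\psi}\leq(\varepsilon/\ell)^2\abs{s/(s+\kappa_0)}^\alpha$.
\end{enumerate}
Then $Z+L$ is invertible and $\norm{I-X(Z+L)^{-1}X^\top}\leq M$.
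\end{lemma}

\begin{proof}
Let $W=(\abs{\zeta}I+L)^{1/2}$. We first show that
\begin{equation}\label{eq:form}
\norm{W^{-1}(Z-\zeta I)W^{-1}}\lesssim\varepsilon,
\end{equation}
with an implied constant that depends only on $r$. If $\abs{s}>\kappa_0/\varepsilon$, then
\[
z_k/\zeta=(1+\kappa_k/s)^{-r}(1+\kappa_0/s)^\alpha(1+\delta_k)=1+O(\varepsilon),
\]
and \eqref{eq:form} is immediate. So assume that $\abs{s}\leq\kappa_0/\varepsilon$, and put $\rho=\abs{s/(s+\kappa_0)}^\alpha\leq1$. Then $\abs{\zeta}=\abs{\psi}\rho$, and b) gives
\begin{equation}\label{eq:small}
\abs{\zeta}\leq1\quad\text{and}\quad\abs{\psi}\ell\leq\varepsilon\abs{\zeta}^{1/2}.
\end{equation}

Write $f_s(\kappa)=(s/(s+\kappa))^r$. If $\beta$ has distribution function $F$, then
\begin{equation}\label{eq:euler}
\E f_s(\kappa_0\beta)=\Big(\frac{s}{s+\kappa_0}\Big)^\alpha.
\end{equation}
This is a case of Euler's hypergeometric integral. For $s>0$ it follows from the substitution $\beta\mapsto\beta(s+\kappa_0)/(s+\kappa_0\beta)$ in the Beta integral, and it extends to $\Cp\setminus\{0\}$ by analytic continuation. For a set $\mathcal{I}$ of consecutive indices, integration by parts gives
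\[
\sum_{k\in\mathcal{I}}\big(f_s(\kappa_k)-\E f_s(\kappa_0\beta)\big)=-\int_0^{\kappa_0}f_s'(\kappa)D(\kappa)\dd\kappa,
\]
where $D(\kappa)=\#\{k\in\mathcal{I}:\kappa_k\leq\kappa\}-\abs{\mathcal{I}}F(\kappa/\kappa_0)$. By regularity, $\abs{D(\kappa)}\leq\varepsilon\abs{\mathcal{I}}F(\kappa/\kappa_0)+\ell$. Since $\abs{s+\kappa}\geq(\abs{s}+\kappa)/\sqrt2$, we have $\abs{f_s}\lesssim f_{\abs{s}}$ and $\abs{f_s'}\lesssim-f_{\abs{s}}'$. Moreover
\[
\int_0^{\kappa_0}-f_{\abs{s}}'(\kappa)\dd\kappa\leq1,\qquad\int_0^{\kappa_0}-f_{\abs{s}}'(\kappa)F(\kappa/\kappa_0)\dd\kappa\leq\E f_{\abs{s}}(\kappa_0\beta)\leq\rho.
\]
Therefore
\[
\Big|\sum_{k\in\mathcal{I}}\big(f_s(\kappa_k)-\E f_s(\kappa_0\beta)\big)\Big|\lesssim\varepsilon\rho\abs{\mathcal{I}}+\ell.
\]
The same estimate with $\abs{s}$ in place of $s$ shows that $\sum_{k\in\mathcal{I}}\abs{f_s(\kappa_k)}\lesssim\rho\abs{\mathcal{I}}+\ell$, which controls the contribution of the $\delta_k$. Multiplying by $\abs{\psi}$ and using \eqref{eq:small} and \eqref{eq:euler}, we find that $b_k=z_k-\zeta$ satisfies
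\begin{equation}\label{eq:sums}
\Big|\sum_{k\in\mathcal{I}}b_k\Big|\lesssim\varepsilon\big(\abs{\zeta}\abs{\mathcal{I}}+\abs{\zeta}^{1/2}\big).
\end{equation}

Now take $x,x'\in\mathbb{C}^n$ and put $g_k=\overline{x}_kx_k'$. Set $b_k=g_k=0$ for $k\leq0$. Cover $\{1,\ldots,n\}$ by disjoint blocks of $N=\lceil\abs{\zeta}^{-1/2}\rceil\leq2\abs{\zeta}^{-1/2}$ consecutive integers, the last of which ends at $n$. By \eqref{eq:sums}, the partial sums of the $b_k$ within a block $\mathcal{B}$ have modulus $\lesssim\varepsilon\abs{\zeta}^{1/2}$. Sum by parts, and bound the last value of $\abs{g_k}$ in the block by its mean plus its variation. This gives
\[
\Big|\sum_{k\in\mathcal{B}}b_kg_k\Big|\lesssim\varepsilon\abs{\zeta}^{1/2}\sum_{k\in\mathcal{B}}\Big(\frac{\abs{g_k}}{N}+\abs{g_k-g_{k-1}}\Big).
\]
Summing over the blocks, and using the Cauchy--Schwarz inequality and then \eqref{eq:tour},
\begin{align*}
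\abs{x^*(Z-\zeta I)x'}&\lesssim\varepsilon\Big(\abs{\zeta}\norm{x}\norm{x'}+\abs{\zeta}^{1/2}\big(\norm{x}\norm{X_nx'}+\norm{X_nx}\norm{x'}\big)\Big)\\
&\lesssim\varepsilon\norm{Wx}\norm{Wx'}.
\end{align*}
This proves \eqref{eq:form}.

By a), for every $\lambda\geq0$,
\[
\abs{\zeta+\lambda}\geq\cos(\nu\pi/4)(\abs{\zeta}+\lambda)\quad\text{and}\quad\abs{\zeta+\lambda}\geq\sin(\nu\pi/2)\abs{\zeta}.
\]
The first inequality gives $\norm{W(\zeta I+L)^{-1}W}\leq1/\cos(\nu\pi/4)$. The second shows that the normal matrix
\[
I-X(\zeta I+L)^{-1}X^\top=\zeta(\zeta I+XX^\top)^{-1}
\]
has norm at most $1/\sin(\nu\pi/2)<M$. For small $\varepsilon$, \eqref{eq:form} and a Neumann series show that $Z+L$ is invertible and that
\[
\norm{W\big((Z+L)^{-1}-(\zeta I+L)^{-1}\big)W}\lesssim\frac{\varepsilon}{\cos^2(\nu\pi/4)}.
\]
Since $\norm{XW^{-1}}\leq1$, the conclusion holds for all sufficiently small $\varepsilon$.
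\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:static}]
Apply Lemma~\ref{lem:avg} at each nonzero $s\in\Cp$, with $r=m-1$, $\nu=1+\alpha$, $\psi=s$, $\delta_k=0$ and $\beta_k=F^{-1}(U_k)$. Here $\zeta=s\,(s/(s+\kappa_0))^\alpha$, so a) holds. If $\abs{s}\leq\kappa_0/\varepsilon$ then $\abs{s}^{1-\alpha}\abs{s+\kappa_0}^\alpha\leq2\kappa_0/\varepsilon$, so b) holds whenever $\kappa_0\leq\varepsilon^3/(2\ell^2)$. At $s=0$ the matrix $Z+L=L$ is invertible. The numbering in Lemma~\ref{lem:tour} depends only on the network, so independent draws remain independent after renumbering. Both statements now follow from Lemma~\ref{lem:reg} and the equidistribution of the van der Corput sequence.
\end{proof}

The last lemma is a limitation that applies to every design, whether random or not. If a platoon is to tolerate increases in the link weights, then its total compliance must be large.

\begin{lemma}\label{lem:low}
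Let $m-2<\gamma'<\gamma$. For each $N\geq2$ there is a set $\mathcal{T}_N\subset[1,\infty)$ with $\abs{\mathcal{T}_N}\lesssim\ln N$ such that the following holds. If $c_1,\ldots,c_N\in\Cbw$ meet the specification on the platoon with all link weights equal to $t$, for every $t\in\mathcal{T}_N$, then
\[
\sum_{k=1}^N\Gamma(c_k)\gtrsim N^{\gamma'+1}.
\]
\end{lemma}

\begin{proof}
Rescale time so that $\wbw=1$. Put $\phi=\arcsin(1/M)$, $\alpha=m/(\gamma'+2)$ and $\phi'=(1-\alpha)\pi$. Then $0<\phi'<\phi<\pi/2$ and $\frac12<\alpha<1$. Let $\Sigma=\sum_k\Gamma(c_k)$. We may assume that $\Sigma\leq N^{\gamma'+1}$, since otherwise there is nothing to prove. The matrix
\[
A(s)=X_N^{-\top}Z(s)X_N^{-1}
\]
is then holomorphic on $\Cp$. Each row of $X_N^{-1}$ has squared norm at most $N$, so
\begin{equation}\label{eq:A}
\norm{A(s)}\leq N\Sigma\abs{s}^m.
\end{equation}
In particular $\norm{A(s)}\leq R:=2^mN^{\gamma'+2}$ for $\abs{s}\leq2$. Let $q=1+(\sin^2\phi-\sin^2\phi')^{1/2}$, and let $\mathcal{T}_N$ consist of those of $1,q,q^2,\ldots$ that do not exceed $qR$.

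We first locate the eigenvalues of $A$. By \eqref{eq:S}, the platoon with weight $t$ has $S=A(A+tI)^{-1}$. Hence every nonzero eigenvalue $\lambda$ of $A(s)$, $s\in\Cp$, satisfies $\abs{1+t/\lambda}\geq\sin\phi$ for all $t\in\mathcal{T}_N$. Suppose that $\abs{s}\leq2$ and $\lambda=-\abs{\lambda}e^{j\vartheta}$, with $\abs{\vartheta}\leq\phi'$ and $\abs{\lambda}\cos\vartheta\geq1$. There is then a $t\in\mathcal{T}_N$ with $\cos\vartheta\leq t/\abs{\lambda}<q\cos\vartheta$, and for this $t$,
\[
\abs{1+t/\lambda}^2=(t/\abs{\lambda}-\cos\vartheta)^2+\sin^2\vartheta<(q-1)^2+\sin^2\phi'=\sin^2\phi.
\]
This is a contradiction. The values of $\lambda$ just excluded include the closed cone with vertex $-1$ and half-angle $\phi'$ about the negative real axis. So for $s\in\Cp$ with $\abs{s}\leq2$, every eigenvalue of $A(s)$ obeys
\begin{equation}\label{eq:sector}
1+\lambda\neq0\quad\text{and}\quad\abs{\arg(1+\lambda)}<\alpha\pi.
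\end{equation}

Next consider $s=1$. The matrix $A(1)$ is real and symmetric, so \eqref{eq:sector} shows that $Z(1)+X_N^\top X_N$ is positive definite. Its diagonal gives $z_k(1)>-2$, while \eqref{eq:bw} gives $\abs{z_k(1)}\geq2$. Hence $z_k(1)\geq2$ for every $k$. Testing with the vector of ones shows that
\begin{equation}\label{eq:top}
\lambda_{\max}(A(1))\geq\frac2N\sum_{k=1}^Nk^2\geq\tfrac23N^2.
\end{equation}
It also follows that $\Sigma\geq2N$, so $\sigma:=(2N\Sigma)^{-1/m}<1$.

By \eqref{eq:sector}, $B(s)=(I+A(s))^{-1/(2\alpha)}$ is holomorphic on the half-disc $\real s>0$, $\abs{s}<2$, and
\[
h(s)=\min\{\real\lambda:\text{$\lambda$ is an eigenvalue of $B(s)$}\}
\]
is continuous and positive there. Vesentini's theorem \cite{Ves68} states that the logarithm of the spectral radius of a holomorphic matrix function is subharmonic. Applied to $\exp(-B)$, it shows that $h$ is superharmonic. On $\abs{s}=\sigma$, \eqref{eq:A} gives $\norm{A}\leq\frac12$, and so $h\geq\frac23\cos\frac\pi6>\frac12$. The harmonic function
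\[
h_0(s)=\frac\sigma2\real\Big(\frac1s-\frac s4\Big)
\]
vanishes on the imaginary axis and on $\abs{s}=2$, and is at most $\frac12$ on $\abs{s}=\sigma$. By the minimum principle, $h\geq h_0$ on the half-annulus $\real s>0$, $\sigma<\abs{s}<2$. Together with \eqref{eq:top} this gives
\[
\tfrac38\sigma=h_0(1)\leq h(1)\leq\big(\tfrac23N^2\big)^{-1/(2\alpha)}.
\]
Therefore $\Sigma=\sigma^{-m}/(2N)\gtrsim N^{m/\alpha-1}=N^{\gamma'+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We prove the upper bounds with success probability $1-1/n$, and the lower bounds with success probability $\frac12$.

\textit{Part I: Upper bounds.} Rescale time so that $\wbw=2^{m+2}$. Fix $\alpha$ with $\frac12<\alpha<1-\arcsin(1/M)/\pi$. Then $M>1/\sin(\alpha\pi)$, and $\gamma'=m/\alpha-2$ is larger than $\gamma$ and can be made arbitrarily close to it. Let $\varepsilon$ and $F$ be as in Lemma~\ref{lem:avg}, with $r=m-\alpha$ and $\nu=2\alpha$. Given $\ell\geq1$, put $\kappa_0=\frac\varepsilon2(\varepsilon/\ell)^{1/\alpha}$, and for $0<\kappa\leq\kappa_0$ let
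\[
\hat c_\kappa=\frac{(s+\kappa)^{m-\alpha}(s+1)^{2\alpha-1}}{(s+\kappa_0)^\alpha}.
\]

These laws are not rational, so we approximate them. The function $(s+\kappa)^{m-1}/\hat c_\kappa$ is holomorphic in the right half-plane, real on the positive axis, and continuous and nonzero on $\Cp\cup\{\infty\}$. The Fej\'er means of its power series in $(1-s)/(1+s)$ therefore converge to it uniformly. Let $\varphi_\kappa$ be the first of these with relative error at most $\varepsilon$, and let $c_\kappa=(s+\kappa)^{m-1}/\varphi_\kappa$. This law is real-rational, $pc_\kappa$ is strictly proper, and on $\Cp$
\[
\frac{s^m}{c_\kappa}=\psi\Big(\frac{s}{s+\kappa}\Big)^{m-\alpha}(1+\delta_\kappa),\qquad\psi=\frac{s^\alpha(s+\kappa_0)^\alpha}{(s+1)^{2\alpha-1}},\qquad\abs{\delta_\kappa}\leq\varepsilon.
\]
For $\abs{s}\geq1$ this gives $\abs{s^m/c_\kappa}\geq2^{-m-1}\abs{s}$, so $c_\kappa\in\Cbw$.

With this $\psi$ we have $\zeta=s\,(s/(s+1))^{2\alpha-1}$, so condition a) of Lemma~\ref{lem:avg} holds. If $\abs{s}\leq\kappa_0/\varepsilon$, then
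\[
\abs{\psi}\abs{\frac{s+\kappa_0}{s}}^\alpha\leq\abs{s+\kappa_0}^{2\alpha}\leq(2\kappa_0/\varepsilon)^{2\alpha}=(\varepsilon/\ell)^2,
\]
which is condition b). Consequently the laws with $\kappa_k=\kappa_0F^{-1}(U_k)$ meet the specification whenever the $U_k$, in the numbering of Lemma~\ref{lem:tour}, are $(\varepsilon,\ell)$-regular.

It remains to estimate the compliance. Each factor in
\[
\frac1{\hat c_\kappa}=\Big(\frac{s+\kappa_0}{s+\kappa}\Big)^\alpha(s+1)^{1-2\alpha}(s+\kappa)^{2\alpha-m}
\]
attains its largest modulus on $\Cp$ at $s=0$. Since $F(x)\lesssim x^\alpha$, the law with $\kappa=\kappa_0F^{-1}(U)$ has
\begin{equation}\label{eq:cost}
\Gamma(c_\kappa)\leq2\kappa_0^{2\alpha-m}(\kappa/\kappa_0)^{\alpha-m}\lesssim\ell^{\gamma'}U^{-(\gamma'+1)}.
\end{equation}
Taking $\ell=n$ and $U_k=1$ gives a homogeneous design, so $J_n(\theta)\leq J_n^{\mathrm{hom}}\lesssim n^{\gamma'}$. Alternatively, take $\ell=2+20\varepsilon^{-1}\ln n$, and let each $U_k$ be the maximum of $1/n$ and an independent uniform variable. By Lemma~\ref{lem:reg} the specification is then met with probability at least $1-1/n$, and \eqref{eq:cost} gives
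\[
J_n(\theta)\lesssim\begin{cases}(\ln n)^{\gamma'}&\text{if $\theta(\gamma'+1)<1$,}\\(\ln n)^{\gamma'}n^{\gamma'+1-1/\theta}&\text{if $\theta(\gamma'+1)>1$.}\end{cases}
\]
Letting $\gamma'$ decrease to $\gamma$ proves all the upper bounds.

\textit{Part II: Lower bounds.} Fix $m-2<\gamma'<\gamma$, an $n$-admissible distribution and $2\leq N\leq n$. Let $\pi_t$ be the probability that the specification fails on the platoon with $N$ followers and common weight $t$. Attach $\lfloor n/N\rfloor$ copies of this platoon to the leader, and link any remaining followers directly to the leader. The copies are decoupled and independent, so admissibility gives $(1-\pi_t)^{\lfloor n/N\rfloor}\geq\frac12$. Hence $\pi_t\leq2N/n$. Summing over $t\in\mathcal{T}_N$ and applying Lemma~\ref{lem:low}, we obtain a constant $K>0$ such that
\begin{equation}\label{eq:tail}
\Prob\Big(\sum_{k=1}^N\Gamma(c_k)<KN^{\gamma'+1}\Big)\lesssim\frac{N\ln N}{n}.
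\end{equation}

First take $N=\lfloor n/(\ln n)^2\rfloor$. The probability in \eqref{eq:tail} tends to zero, so for $\theta\leq1$ and large $n$,
\[
N\,\E\,\Gamma(c_1)^\theta\geq\E\Big(\sum_{k=1}^N\Gamma(c_k)\Big)^\theta\gtrsim N^{\theta(\gamma'+1)}.
\]
Thus $J_n(\theta)\geq n^{\gamma'+1-1/\theta-o(1)}$. Both $J_n^{\mathrm{hom}}$ and $J_n(\theta)$ for $\theta\geq1$ are at least $J_n(1)\geq n^{\gamma'-o(1)}$.

Next take $N=\lfloor\frac12\log_2n\rfloor$. For large $n$ the probability in \eqref{eq:tail} is less than $2^{-N}$. It is also at least $\Prob(\Gamma(c_1)<KN^{\gamma'})^N$. Hence $\Gamma(c_1)\geq KN^{\gamma'}$ with probability greater than $\frac12$, and $J_n(\theta)\gtrsim(\ln n)^{\gamma'}$ for every $\theta>0$. Letting $\gamma'$ increase to $\gamma$ completes the proof.
\end{proof}

\begin{remark}
The logarithm is the price of drawing the laws independently. Given $\theta<1/(\gamma+1)$, use the van der Corput sequence and $\ell=3/\varepsilon$ in Part I, with $\theta(\gamma'+1)<1$. This gives one sequence $c_1,c_2,\ldots$ that meets the specification on every network numbered as in Lemma~\ref{lem:tour}. The points $U_1,\ldots,U_n$ are distinct positive multiples of some $2^{-i}\geq1/(2n)$, so by \eqref{eq:cost}, $\frac1n\sum_{k\leq n}\Gamma(c_k)^\theta$ is bounded in $n$. Lemma~\ref{lem:low} shows that no sequence can do this for $\theta>1/(\gamma+1)$. Coordination therefore removes the logarithm, but leaves the threshold where it is.
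\end{remark}

\begin{remark}
The network enters Lemma~\ref{lem:avg} only through \eqref{eq:tour}. A draw that is regular for one network therefore continues to meet the specification when links are added or strengthened in any way.
\end{remark}

\begin{remark}\label{rem:scope}
The lower bounds use link weights up to a power of $n$. They concern designs that do not know the weights, and do not determine the optimum for one known network. The same requirement explains why little is lost by giving infinite compliance to laws that are strictly proper or have a zero in the open right half-plane, since such a law is unstable on a single link of large weight. The constants in the constructions have not been optimised, and the results describe large networks.
\end{remark}

\section{Conclusions}

Agents can obtain the benefits of heterogeneity without knowing where they are. Under a bandwidth constraint, independent draws from one distribution can bound the head-to-tail amplification of predecessor following, with a sharp threshold at the moment of order $1/m$ of the compliance. On undirected leader--follower networks with unknown weights of at least one, they reduce the compliance of a typical agent from $n^{\gamma+o(1)}$ to $(\ln n)^{\gamma+o(1)}$, and no distribution does better. The exponent of the mean compliance is unchanged, so heterogeneity works by concentrating an unavoidable cost on a small fraction of the agents. General directed networks and networks without a leader are not covered by these results.

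\end{document}
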